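# Convex-Order Coverage Frontiers for Multi-Environment Jackknife+

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-environment jackknife+ reduces each training environment to one residual quantile and trims the resulting endpoints. Its exact worst-case failure probability is known [5] and gives the budget $a/\alpha+2b/\delta\le1$ for the two trimming levels. We show that the intervals on this frontier can be shortened, and we determine how far. Our rules average a convex function of the $K$ largest within-environment ranks. With $N$ exchangeable environments of arbitrary sizes and arbitrary internal dependence, they miss more than an $\alpha$ fraction of the new environment with probability at most $K/N$. For equal sizes, every two-level interval contains one of ours on every data set, and the guarantee is preserved up to a parity term of $1/N$. A finite-sample converse covers all symmetric monotone rules based on these ranks: a one-parameter family of hinge functions, at a level larger by at most $2/N$, matches every endpoint that a valid rule can produce. Each convex rule is also asymptotically maximal in this class. We further obtain the exact failure law when the two trimming levels are chosen from the data, with a closed-form limiting price. An atomless example gives an unbounded length improvement over jackknife-minmax and all valid two-level intervals at once.

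## 1 Introduction and problem statement

An interval-valued predictor trained on $m$ environments has $(\alpha,\delta)$-coverage if, with probability at least $1-\delta$, it covers a $1-\alpha$ fraction of the responses in a new environment. Duchi, Gupta, Jiang, and Sur [3] introduced this target and attained it with a jackknife-minmax envelope. They assume only that the $N=m+1$ environments are exchangeable as whole blocks.

The closest result is the main theorem of [5]. It concerns the interval that takes the $t$th largest leave-one-environment-out residual as the radius for each environment and then takes the $\ell$th most extreme endpoint on each side. Let blocks have size $n$, and put $F:=\lfloor\alpha n\rfloor+1$ and $D_t:=F-t+1$. For $1\le t\le F$, the worst-case failure probability is

$$\min\left\{1,\ \frac{2\lfloor F(\ell-1)/D_t\rfloor+1}{N}\right\},\tag{1.1}$$

and it is one for $t>F$. With $t\approx an$ and $\ell\approx bN$, validity becomes $a/\alpha+2b/\delta\le1$.

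This settles the calibration of two ranks. It does not say whether one rank per environment is enough. We show that it is not: the other residuals can be used without further cost, provided that they enter through a convex function.

- **A frontier for all rank rules.** Theorem 3.1 gives a rule with failure probability at most $K/N$ for every convex cost. It also proves a finite-sample converse for every symmetric monotone rule based on within-environment ranks. Theorem 3.2 shows that none of the convex rules can be enlarged by a fixed margin.

- **Domination and arbitrary weights.** Corollary 3.3 places a hinge interval inside each two-rank interval. Corollary 3.4 shows that the hinge intervals form the envelope of all valid rank rules, up to two labels. Theorem 3.5 extends the limiting form of (1.1) to arbitrary weights on the inner ranks.

- **Unequal sizes and data-dependent ranks.** Validity holds for random unequal block sizes (Theorem 6.1). Theorems 6.2 and 6.3 address adaptive selection along the frontier, which [5] leaves open. Selection among outer levels of ratio at most $\rho\ge4$ multiplies the limiting failure probability by exactly $\frac32+\frac12\log(\rho/4)$, until it reaches one.

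- **Efficiency.** Proposition 7.1 separates a single hinge rule from jackknife-minmax and from every valid two-rank rule.

**Proof architecture.** As in [1, 3, 5], we reveal all blocks and count the labels that would fail as the test block. Earlier proofs for this target record one comparison per pair of blocks. We keep the whole interleaving of their residuals on missed coordinates. The resulting ranks dominate the uniform law in increasing convex order, and summing this fact over $K+1$ failing labels gives a contradiction. For the converse, a pooling process converts convex-order inequalities into finitely many interleavings. An edge coloring distributes these over coordinates, and a lookup-table learner realizes them.

## 2 Setup and deterministic rank conventions

### 2.1 Exchangeable blocks and invariant learners

The blocks $Z_i=((X^i_j,Y^i_j))_{j=1}^n$, $1\le i\le N$, are exchangeable, with real responses. Nothing is assumed about the coordinates inside a block. The first $m$ blocks are used for training. Given $\alpha\in(0,1)$, block $N$ *fails* if at least $F$ of its responses lie outside their intervals.

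A learner is a deterministic measurable map from finite multisets of blocks to real-valued predictors. Let $\widehat f_{-k}$ be the fit that omits training block $k$, and let $r_{kj}:=|Y^k_j-\widehat f_{-k}(X^k_j)|$. Upper bounds below hold for any standard Borel covariate space. Lower bounds need $Nn$ distinct covariate values.

### 2.2 Rank rules

For a proposed point $(x,y)$, define the counts

$$c_k^\pm(x,y):=\#\{j:\ r_{kj}\ge\pm(y-\widehat f_{-k}(x))\},\qquad1\le k\le m.$$

A *rank rule* is a nonempty set $\mathcal R\subseteq\{0,\dots,n\}^m$ that is closed under permuting entries and under lowering them. Its interval is

$$\mathcal I_{\mathcal R}(x):=\{y:\ c^+(x,y)\notin\mathcal R\ \text{ and }\ c^-(x,y)\notin\mathcal R\}.$$

The upper endpoint is $\sup\{y:c^+\notin\mathcal R\}$ and the lower endpoint is $\inf\{y:c^-\notin\mathcal R\}$. Both can be found by bisection among the candidates $\widehat f_{-k}(x)\pm r_{kj}$. A larger set $\mathcal R$ gives a shorter interval. We write $\Gamma(\mathcal R)$ for the supremum of the failure probability over exchangeable laws and learners.

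Let $c_{[1]}\ge\dots\ge c_{[m]}$ be the sorted entries of $c$. The two-rank rule of [5] is

$$\mathcal R_{t,\ell}:=\{c:\ c_{[\ell]}<t\},$$

and (1.1) is $\Gamma(\mathcal R_{t,\ell})$. Levels $(a,b)$ correspond to $t=\lfloor a(n+1)\rfloor$ and $\ell=\lfloor bN\rfloor$.

**Problem 2.1.** Determine which endpoints a rank rule can produce subject to $\Gamma(\mathcal R)\le\delta$, and decide whether the two-rank rules are optimal.

### 2.3 Convex tail rules

Put $u_k:=\min\{c_k/F,1\}$. Let $\Phi$ be the class of continuous, convex, nondecreasing functions $\phi$ on $[0,1]$ with $\phi(0)=0<\phi(1)$, and write $\bar\phi:=\int_0^1\phi$. For an integer $1\le K\le m$, define the *tail rule*

$$\mathcal T_{\phi,K}:=\Big\{c:\ \frac1K\sum_{k=1}^K\phi(u_{[k]})<\bar\phi\Big\}.\tag{2.1}$$

This is a rank rule, and it grows with $K$. For $1\le t\le F$, the choice $\phi(u)=(u-(t-1)/F)_+$ gives the *hinge rule*

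$$\mathcal H_{t,K}:=\Big\{c:\ \sum_{k=1}^K\big(\min\{c_{[k]},F\}-t+1\big)_+<\frac{KD_t^2}{2F}\Big\}.\tag{2.2}$$

These rules use the same $m$ fits as jackknife+.

## 3 Failure law and convex-order frontier

The main theorem has a validity half and a converse half, both expressed through (2.1).

**Theorem 3.1 (Convex-order frontier).** *Let $1\le K\le m$.*

1. *For every $\phi\in\Phi$, $\ \Gamma(\mathcal T_{\phi,K})\le K/N$.*
2. *If $K$ is odd and a rank rule $\mathcal R$ is not contained in $\bigcup_{t=1}^F\mathcal H_{t,K}$, then $\Gamma(\mathcal R)\ge K/N$.*
3. *If $\phi(1)<K\bar\phi$, then $\Gamma(\mathcal T_{\phi,K})=K/N$ once $F$ exceeds a bound depending only on $\phi$ and $K$.*

Thus $K=\lfloor\delta N\rfloor\ge1$ gives $(\alpha,\delta)$-coverage. The next result shows that, for large $K$ and $F$, adding even one count vector with a fixed excess destroys this guarantee.

**Theorem 3.2 (Maximality).** *For $\phi\in\Phi$ and $\eta>0$ there is a constant $C$ with the following property. Suppose $K,F\ge C$, and a rank rule $\mathcal R\supseteq\mathcal T_{\phi,K}$ contains a vector satisfying*

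$$\frac1K\sum_{k=1}^K\phi(u_{[k]})\ge\bar\phi+\eta.$$

*Then $\Gamma(\mathcal R)\ge(K+1)/N$.*

### 3.1 Domination of the two-rank frontier

**Corollary 3.3 (Domination).** *Let $K\le m$ be even and let $\Gamma(\mathcal R_{t,\ell})\le K/N$. Then $\mathcal R_{t,\ell}\subseteq\mathcal H_{t,K}$. Hence the hinge interval has the same guarantee $K/N$ and lies inside the two-rank interval for every data set and covariate.*

*Moreover, for either parity of $K$, the rule $\mathcal H_{t,K}$ contains every $\mathcal R_{t',\ell'}$ with $t\le t'\le F$, $\ell'\le K$, and*

$$(\ell'-1)D_t+(K-\ell'+1)(t'-t)<\frac{KD_t^2}{2F}.\tag{3.1}$$

*Proof.* For $c\in\mathcal R_{t',\ell'}$, the first $\ell'-1$ terms in (2.2) are at most $D_t$ and the others are at most $t'-t$. This proves the second assertion. If $K$ is even and $\Gamma(\mathcal R_{t,\ell})\le K/N$, then (1.1) gives $t\le F$ and $F(\ell-1)/D_t<K/2$. This is (3.1) with $(t',\ell')=(t,\ell)$. □

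For odd $K<m$, the first assertion applies with $K+1$.

The gain is of first order. In the limit, the hinge interval attached to a frontier point $(a,b)$ lies inside the intersection of all two-rank intervals with $a\le a'<\alpha$ and

$$\Big(1-\frac{a'}\alpha\Big)\Big(1-\frac{b'}\delta\Big)>\frac12\Big(1-\frac{a^2}{\alpha^2}\Big).\tag{3.2}$$

The point $(a,b)$ is only one end of this curve. For example, the two-rank budget at $b=\delta/2$ allows no positive inner level. The corresponding hinge rule also incorporates every inner level below $\alpha/2$, each with a positive outer level.

**Corollary 3.4 (Envelope of all rank rules).** *Let $\mathcal R$ be a rank rule with $\Gamma(\mathcal R)\le K/N$. Let $K'$ be the odd element of $\{K+1,K+2\}$, and assume $K'\le m$. For every training sample and every $x$, some $\mathcal H_{t,K'}$ has an upper endpoint no larger than that of $\mathcal R$. Likewise, some $\mathcal H_{t,K'}$ has a lower endpoint no smaller than that of $\mathcal R$.*

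*Proof.* Theorem 3.1(2) gives $\mathcal R\subseteq\bigcup_t\mathcal H_{t,K'}$. The half-line $\{y:c^+\in\mathcal R\}$ is therefore covered by finitely many nested half-lines, and hence by one of them. The lower side is identical. □

### 3.2 Arbitrary weights on the inner ranks

Let $\psi$ be nondecreasing on $\{0,\dots,n\}$, with $\psi(0)=0$ and $\psi(F)=1$. For $B\ge0$, put

$$\mathcal W_{\psi,B}:=\Big\{c:\ \sum_{k=1}^m\psi(c_k)\le B\Big\}.$$

Its endpoints are weighted quantiles of the pooled candidates, with weight $\psi(j)-\psi(j-1)$ on the $j$th largest residual of each block. Let $\check\psi\in\Phi$ be the greatest convex function on $[0,1]$ satisfying $\check\psi(j/F)\le\psi(j)$ for $0\le j\le F$.

**Theorem 3.5 (Convex-minorant law).** *With $A:=\int_0^1\check\psi$,*

$$\min\Big\{N,\frac{B-1}A\Big\}-1\ \le\ N\,\Gamma(\mathcal W_{\psi,B})\ \le\ \frac BA+1.$$

*In particular, if $N\to\infty$, $B/N\to b$, and $A\to A_\infty>0$, then $\Gamma(\mathcal W_{\psi,B})\to\min\{1,b/A_\infty\}$.*

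For the step $\psi(j)=\mathbf 1\{j\ge t\}$ we have $A=D_t/(2F)$. This recovers the limit $\min\{1,2\alpha b/(\alpha-a)\}$ of [5].

## 4 Upper bound

Reveal all $N$ blocks. Label $i$ *fails* if the rule trained on the other blocks misses at least $F$ responses of block $i$. The learner and the rule are symmetric, so exchangeability gives all labels the same failure probability. A deterministic bound of $s$ failing labels therefore implies $\Gamma\le s/N$.

We first prove the inequality that each pair of blocks must satisfy. For a measure $P$ on $\mathbb R$, write $\bar P(x):=P[x,\infty)$.

**Lemma 4.1 (Pair inequality).** *Let $P,Q$ be finitely supported probability measures on $\mathbb R$. For $v,w\in[0,1)$,*

$$\int(\bar Q-v)_+\,dP+\int(\bar P-w)_+\,dQ\ \ge\ (1-v)(1-w).\tag{4.1}$$

*For every $\phi\in\Phi$,*

$$\int\phi(\bar Q)\,dP+\int\phi(\bar P)\,dQ\ \ge\ 2\bar\phi.\tag{4.2}$$

*Proof.* Obtain $P_w\le P$ by deleting the top mass $w$, splitting an atom if necessary. Then $\bar P_w=(\bar P-w)_+$. Define $Q_v$ in the same way. The first integral in (4.1) is at least $(P_w\otimes Q_v)\{(x,y):x\le y\}$. The second is at least $(P_w\otimes Q_v)\{(x,y):x\ge y\}$. These two sets cover the plane, which has mass $(1-v)(1-w)$.

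Taking $v=w$ proves (4.2) for $\phi(u)=(u-v)_+$. Every $\phi\in\Phi$ is the uniform limit of its piecewise linear interpolants, and these are nonnegative combinations of such functions. □

Let $\widehat f_{-\{i,k\}}$ be the fit omitting blocks $i$ and $k$, and put

$$r^{ik}_j:=|Y^i_j-\widehat f_{-\{i,k\}}(X^i_j)|.$$

For each failing label $i$, choose a set $J_i$ of exactly $F$ missed coordinates. Let $P_{ik}$ be the empirical law of $(r^{ik}_j)_{j\in J_i}$.

**Lemma 4.2 (Missed coordinates).** *Suppose label $i$ fails under $\mathcal R$. For each $j\in J_i$ there is a vector $c\in\mathcal R$, indexed by $k\ne i$, such that $u_k\ge\bar P_{ki}(r^{ik}_j)$ for every other label $k$ at which $J_k$ has been chosen.*

*Proof.* One of the vectors $c^\pm(X^i_j,Y^i_j)$ belongs to $\mathcal R$. In either one, entry $k$ is at least

$$\#\{j':r^{ki}_{j'}\ge r^{ik}_j\}\ \ge\ F\,\bar P_{ki}(r^{ik}_j).$$

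Since $\bar P_{ki}\le1$, truncating $c_k/F$ at one preserves the inequality. □

*Proof of Theorem 3.1(1).* Suppose that $S$ is a set of $K+1$ failing labels. A sum of $K$ of the values $\phi(u_k)$ is at most the sum of the $K$ largest. Lemma 4.2 and (2.1) therefore give

$$\sum_{k\in S\setminus\{i\}}\phi\big(\bar P_{ki}(r^{ik}_j)\big)<K\bar\phi\qquad(i\in S,\ j\in J_i).$$

Average over $j\in J_i$ and sum over $i\in S$ to obtain

$$\sum_{\{i,k\}\subseteq S}\Big[\int\phi(\bar P_{ki})\,dP_{ik}+\int\phi(\bar P_{ik})\,dP_{ki}\Big]<(K+1)K\bar\phi.$$

By (4.2), the left side is at least $\binom{K+1}2\cdot2\bar\phi$. This is a contradiction, so at most $K$ labels fail. □

## 5 Matching construction

A *design* on $s$ labels assigns to every pair of labels two lists of $F$ positive numbers, one belonging to each label. The *column* of $i$ against $k$ is obtained by replacing each number in the list of $i$ with the count of numbers in the list of $k$ that are at least as large. An *arrangement* at $i$ orders each of its $s-1$ columns and so produces an $F\times(s-1)$ array. Rows are always padded with zeros to length $m$.

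The next lemma adapts the lookup-table learner of [5].

**Lemma 5.1 (Realization).** *Consider a design on $s\le N$ labels with an arrangement at each label. There are $N$ deterministic block types and a learner such that each type $i\le s$ fails under every rank rule containing its rows. If $\mathcal R$ contains all rows at all labels, then $\Gamma(\mathcal R)\ge s/N$.*

*Proof.* Give type $i$ the covariates $(i,1),\dots,(i,n)$ and zero responses. Order each list according to the arrangement of its column. When the training multiset contains each type except $i$ and $k$ exactly once, define the prediction at $(i,j)$, for $i\le s$ and $j\le F$, as follows. It is the $j$th number in the list of $i$ against $k$ if $k\le s$, and it is $1$ if $k>s$. All other predictions are zero. This learner is measurable and symmetric.

Let type $i\le s$ be the test block, and let $j\le F$. For $k\le s$, the count $c^-_k((i,j),0)$ is the entry of row $j$ in the column against $k$. For $k>s$, all residuals of block $k$ vanish and the count is zero. Thus $c^-((i,j),0)$ is row $j$, and the first $F$ responses are missed. A uniformly random ordering of the types gives an exchangeable law with failure probability at least $s/N$. □

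### 5.1 The converse

Let $\Pi$ be a partition of $\{1,\dots,F\}$ into integer intervals $(L,R]$. Define

$$w_\Pi(d):=L+R\qquad\text{for }d\in(L,R]\in\Pi.$$

If $D$ is the right end of a cell, then

$$\sum_{d\le D}w_\Pi(d)=\sum_{(L,R]\in\Pi,\ R\le D}(R^2-L^2)=D^2.\tag{5.1}$$

**Lemma 5.2 (Cyclic design).** *Given partitions $\Pi_1,\dots,\Pi_h$, there is a design on $2h+1$ labels in which every label has two columns for each $e\le h$, as follows. For every cell $(L,R]\in\Pi_e$, the first column has $R-L$ entries equal to $F-R$ and the second has $R-L$ entries equal to $F-L$. Together they have exactly $w_{\Pi_e}(d)$ entries greater than $F-d$.*

*Proof.* Use the labels $\mathbb Z/(2h+1)\mathbb Z$. Each pair is uniquely of the form $\{i,i+e\}$ with $1\le e\le h$. For every cell of $\Pi_e$, put $R-L$ copies of $2R$ in the list of $i$ and $R-L$ copies of $2R-1$ in the list of $i+e$. The resulting counts are $F-R$ and $F-L$. Each label plays each role once for each $e$. If $d\in(L,R]$, the two columns have respectively $L$ and $R$ entries above $F-d$. □

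The following lemma turns the hinge inequalities into an integer number of partitions.

**Lemma 5.3 (Pooling).** *Let $h\ge0$ be an integer, and let $\sigma(1)\le\dots\le\sigma(F)$ satisfy*

$$\sum_{d\le D}\sigma(d)\ge\big(h+\tfrac12\big)D^2\qquad(1\le D\le F).$$

*Then there are partitions $\Pi_1,\dots,\Pi_h$ with $\sum_ew_{\Pi_e}(d)\le\sigma(d)$ for every $d$.*

*Proof.* Evolve a vector $\sigma_\theta$, $\theta\ge0$, from $\sigma_0=\sigma$. Let $\Pi(\theta)$ be its partition into level sets, and decrease entry $d$ at rate $w_{\Pi(\theta)}(d)$. This rate is constant on cells, so cells never split. They move at constant speeds until neighbors meet and merge. There are at most $F-1$ merges, and $\sigma_\theta$ remains nondecreasing in $d$.

Put $T:=h+\frac12$, and let $(0,D]$ be the first cell of $\Pi(T)$. At every earlier time, $D$ was the right end of a cell. By (5.1),

$$D\,\sigma_T(1)=\sum_{d\le D}\sigma(d)-TD^2\ge0.$$

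Hence all entries of $\sigma_T$ are nonnegative.

Fix $d$, and let $(L_\theta,R_\theta]$ be its cell at time $\theta$. We have shown that

$$\int_0^T(L_\theta+R_\theta)\,d\theta\le\sigma(d).$$

Here $L_\theta$ is nonincreasing, $R_\theta$ is nondecreasing, and $0\le L_\theta\le R_\theta$. Take $\Pi_e:=\Pi(e-\frac12)$. Monotonicity gives

$$R_{e-1/2}\le\int_{e-1/2}^{e+1/2}R_\theta\,d\theta\quad(e\ge1),\qquad L_{e-1/2}\le\int_{e-3/2}^{e-1/2}L_\theta\,d\theta\quad(e\ge2).$$

Also $L_{1/2}\le\int_0^{1/2}(L_\theta+R_\theta)\,d\theta$, because the integrand is at least $2L_{1/2}$. Summing these bounds proves the lemma. □

*Proof of Theorem 3.1(2).* Write $K=2h+1$, and choose $c\in\mathcal R$ outside every $\mathcal H_{t,K}$. Put

$$\lambda_k:=\min\{c_{[k]},F\},\qquad\sigma(d):=F\,\#\{k\le K:\lambda_k>F-d\}.$$

The vector $\sigma$ is nondecreasing. Since $c\notin\mathcal H_{F-D+1,K}$,

$$\sum_{d\le D}\sigma(d)=F\sum_{k\le K}(\lambda_k-F+D)_+\ge\frac{KD^2}2.$$

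Apply Lemma 5.3, and take the design of Lemma 5.2. Each label has $2hF$ column entries. The number of these exceeding $F-d$ is at most

$$\min\{\sigma(d),2hF\}=F\,\#\{k\le2h:\lambda_k>F-d\}.\tag{5.2}$$

Sort the entries in decreasing order and cut them into $2h$ consecutive groups of size $F$. By (5.2), at most $F(k-1)$ entries exceed $\lambda_k$. Every entry of group $k$ is therefore at most $\lambda_k$.

Form a bipartite multigraph between columns and groups, with one edge for each entry. It is $F$-regular, so Kőnig's theorem [9] splits it into $F$ perfect matchings. Use each matching as one row. That row has one entry from every column and one from every group. It therefore lies below a permutation of $c$ and belongs to $\mathcal R$. Lemma 5.1 gives $\Gamma(\mathcal R)\ge K/N$. □

### 5.2 Weighted rules and exactness

When every entry has a cost, the cost of a row is the sum of the costs of its entries.

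**Lemma 5.4 (Balancing).** *Columns of equal length whose entries have costs in $[0,1]$ can be ordered so that every row cost is at most the mean row cost plus one.*

*Proof.* Add the columns one at a time, ordering each oppositely to the current row costs. The difference between two rows is then a sum of two terms of opposite signs. By induction, each term has absolute value at most one, and so does their sum. □

*Proof of Theorem 3.5.* Put $K:=\lfloor B/A\rfloor+1$. If $K\le m$, then $\mathcal W_{\psi,B}\subseteq\mathcal T_{\check\psi,K}$, and Theorem 3.1(1) gives the upper bound. If $K>m$, that bound is trivial.

For the lower bound we may assume $B\ge1$. The function $\check\psi$ is piecewise linear and satisfies $\check\psi(j/F)=\psi(j)$ at each knot $j/F$, including $0$ and $1$. Let $\Pi$ have the cut points $F-j$ for these knots. Give an entry $j$ the cost $\psi(j)$. The two columns associated with $\Pi$ in Lemma 5.2 have total cost

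$$\sum_{(L,R]\in\Pi}(R-L)\big(\psi(F-R)+\psi(F-L)\big)=2FA.$$

Let $2h+1$ be the largest odd integer not exceeding $\min\{N,(B-1)/A+1\}$, and take $\Pi_1=\dots=\Pi_h=\Pi$. The mean row cost is $2hA\le B-1$. Lemmas 5.4 and 5.1 give $N\Gamma\ge2h+1$, which implies the stated bound. □

We now use a theorem of Wang and Wang [12]. If a law on $[0,1]$ has a nonincreasing density and mean at least $1/r$, then there are $r$ random variables with that law whose sum is constant.

*Proof of Theorem 3.1(3).* Normalize $\phi(1)=1$. Convexity gives $\bar\phi\le\frac12$, so $r:=K-1\ge2$. For $\theta\in(0,1]$, put

$$\chi(u):=(1-\theta)\phi(u)+\theta u\ \ge\ \phi(u).$$

As $\theta$ increases from zero, $r\bar\chi$ moves continuously from $r\bar\phi<K\bar\phi$ to $r/2\ge1$. Since $1<K\bar\phi$, we can choose $\theta$ with $1\le r\bar\chi<K\bar\phi$.

For uniform $U$, the distribution function of $\chi(U)$ is the concave function $\chi^{-1}$. The cited theorem therefore supplies uniform variables $U_1,\dots,U_r$ with $\sum_k\chi(U_k)=r\bar\chi$.

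Take $F$ independent copies of this vector as rows, and replace each entry by its rank within its column. By Glivenko–Cantelli, the ranks divided by $F$ approach the original entries uniformly, almost surely. Give an entry $j$ the cost $\phi(j/F)$. For all large $F$ we obtain an $F\times r$ array whose columns are permutations of $1,\dots,F$ and whose rows cost less than $K\bar\phi$.

This array is an arrangement for the design on $K$ labels in which every list is $1,\dots,F$. Lemma 5.1 and part (1) finish the proof. □

### 5.3 Maximality

*Proof of Theorem 3.2.* We build a design on $K+1$ labels. A small fraction of the labels use the extra vector for some rows. This lets them accept costlier columns and lowers the costs of all other labels.

Rescale so that $\phi(1)=1$. We may then assume $\eta\le1$. Give an entry $j$ the cost $\phi(j/F)$. Let $c$ be the extra vector, sorted in decreasing order. Choose an integer $M$ with $\omega:=1-\phi(1-1/M)\le\eta/16$. By convexity, $\phi$ increases by at most $\omega$ on any interval of length $1/M$. Put

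$$p:=\frac1{4M},\qquad\epsilon:=\frac{p\eta}8,\qquad\zeta:=\frac{p\eta}4.$$

Call $z:=\lceil\zeta K\rceil$ labels *special* and the others *ordinary*. Mark $\lfloor pF\rfloor$ rows at each special label. All $o(1)$ terms refer to $\min\{K,F\}\to\infty$ and are uniform in $c$.

*The design.* Two ordinary labels both use the list $1,\dots,F$. Their columns have mean cost $\bar\phi+o(1)$.

Two special labels both use $\lfloor pF\rfloor$ copies of $2$ and fill their lists with copies of $1$. The $\lfloor pF\rfloor$ column entries equal to $\lfloor pF\rfloor$ go to the marked rows.

For a mixed pair, use runs of tied values that decrease from run to run and alternate between the two labels, starting and ending with the special one. For $1\le i\le M$, the $i$th ordinary run is preceded by a total of $\lfloor F((i-\frac12)/M-\epsilon)\rfloor$ special values. It brings the total number of ordinary values to $\lfloor Fi/M\rfloor$.

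*Ordinary labels.* The mean cost of the ordinary column in a mixed pair converges to

$$\frac1M\sum_{i=1}^M\phi\Big(\frac{i-1/2}M-\epsilon\Big)=:\bar\phi-\xi.$$

Here $\xi>0$. Indeed, the midpoint sum is at most $\bar\phi$ by Jensen's inequality, and the shift strictly lowers its last term, because $\phi$ is strictly increasing where it is positive. An ordinary label thus has mean row cost at most $K(\bar\phi-\zeta\xi+o(1))$.

*Special columns.* The special column in a mixed pair has the entries $\lfloor Fi/M\rfloor$, $0\le i\le M$. Their limiting frequencies are

$$\frac1{2M}-\epsilon,\quad\frac1M,\quad\dots,\quad\frac1M,\quad\frac1{2M}+\epsilon,$$

and all of these exceed $p$. The limiting mean cost is the trapezoid sum of $\phi$ plus $\epsilon$.

Let $\Delta_i$ be the increment of $\phi$ over the $i$th cell of length $1/M$, with $\Delta_0=0$. By convexity, the trapezoid error on that cell is at most $(\Delta_i-\Delta_{i-1})/(2M)$. The total error is therefore at most $\omega/(2M)\le p\eta/8$. Hence this column has mean cost at most $\bar\phi+p\eta/4+o(1)$.

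*Marked rows.* Since $\phi(\frac12)\le\bar\phi$, at least $\eta K>z-1$ of $u_1,\dots,u_K$ exceed $\frac12$. The entries of a marked row against the other special labels are therefore below $c_1,\dots,c_{z-1}$.

Number the remaining columns $k=z,\dots,K$. In column $k$, give every marked row the entry $\lfloor F\lfloor Mu_k\rfloor/M\rfloor\le c_k$. Enough copies are available for large $F$. Each marked row now lies below $c$ and belongs to $\mathcal R$. Its cost in columns $z,\dots,K$ is at least

$$K\big(\bar\phi+\eta-\zeta-\omega-o(1)\big)\ge K\big(\bar\phi+\tfrac78\eta-o(1)\big).$$

*Unmarked rows.* The columns against special labels contribute at most $\zeta K$ to any row. The unmarked rows of a special label therefore have mean cost at most

$$K\Big[\zeta+\frac{\bar\phi+p\eta/4-p(\bar\phi+7\eta/8)}{1-p}+o(1)\Big]\le K\Big[\bar\phi-\frac{3p\eta}8+o(1)\Big].$$

Apply Lemma 5.4 to the unmarked rows at special labels and to all rows at ordinary labels. For large $K$ and $F$, each of these rows costs less than $K\bar\phi$ and so lies in $\mathcal T_{\phi,K}\subseteq\mathcal R$. Lemma 5.1 gives $\Gamma(\mathcal R)\ge(K+1)/N$. □

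## 6 Extensions of the frontier

### 6.1 Unequal and random block sizes

Let the exchangeable blocks have arbitrary positive sizes $n_k$, which may be random. Put $F_k:=\lfloor\alpha n_k\rfloor+1$, and use $u_k:=\min\{c_k/F_k,1\}$ in (2.1).

**Theorem 6.1.** *For every $\phi\in\Phi$ and $1\le K\le m$, the resulting interval misses more than an $\alpha$ fraction of the test block with probability at most $K/N$.*

*Proof.* In Section 4, choose $|J_i|=F_i$. The count in Lemma 4.2 is at least $F_k\bar P_{ki}(r^{ik}_j)$, so its bound on $u_k$ is unchanged. Lemma 4.1 does not depend on the numbers of atoms. The same summation shows that at most $K$ labels fail. □

Thus the guarantee holds in the full model of [3], without knowledge of the test size. The positivity condition on inner ranks in the heterogeneous theorem of [5] is not needed.

### 6.2 Exact law for data-dependent ranks

A *menu* $\mathcal M$ is a finite nonempty family of rank rules. A *selector* uses the training blocks to choose one rule from $\mathcal M$, which is then applied at every test covariate. Let $\Gamma^{\rm sel}(\mathcal M)$ be the worst-case failure probability over laws, learners, and measurable selectors.

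Call a label *bad* if it fails under some rule in $\mathcal M$. As in Section 4, a deterministic bound of $s$ bad labels gives $\Gamma^{\rm sel}\le s/N$.

**Theorem 6.2 (Exact selection law).** *Let $\mathcal M$ consist of two-rank rules with $1\le t\le F$. Then $\Gamma^{\rm sel}(\mathcal M)=s^*/N$. Here $s^*$ is the largest $s\le N$ for which there are rules $\mathcal R_{t_i,\ell_i}\in\mathcal M$ and a tournament on $\{1,\dots,s\}$ satisfying*

$$\sum_{k\to i}D_{t_k}\le F(\ell_i-1)\qquad(1\le i\le s).\tag{6.1}$$

For a menu with one rule, (6.1) bounds every indegree by $\lfloor F(\ell-1)/D_t\rfloor$, and the theorem reduces to (1.1).

*Proof.* For each bad label $i$, choose a rule $\mathcal R_{t_i,\ell_i}$ under which it fails, and choose $J_i$ for that rule. Let $z_{ik}$ be the $t_k$th largest of $(r^{ik}_j)_{j\in J_i}$. Orient each pair so that $k\to i$ implies $z_{ki}\ge z_{ik}$.

If $k\to i$, at least $D_{t_k}$ coordinates $j\in J_i$ satisfy $r^{ik}_j\le z_{ik}\le z_{ki}$. At each of them, the vector in Lemma 4.2 has $c_k\ge t_i$. Each of the $F$ vectors at $i$ has at most $\ell_i-1$ such entries. This proves (6.1) and the upper bound.

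Conversely, take a tournament satisfying (6.1). For an arc $k\to i$, let the list of $k$ consist of $F$ copies of $2$. Let the list of $i$ consist of $t_k-1$ copies of $3$ and $D_{t_k}$ copies of $1$. The column of $k$ is constant at $t_k-1$. The column of $i$ has $D_{t_k}$ entries equal to $F$ and is otherwise zero.

At each label, place the entries $F$ from successive columns in cyclically consecutive rows. By (6.1), each row at $i$ receives at most $\ell_i-1$ of them and so belongs to $\mathcal R_{t_i,\ell_i}$. In Lemma 5.1, the training blocks identify the missing type. The selector chooses $\mathcal R_{t_i,\ell_i}$ when that type is $i$. □

### 6.3 The price of selection

For real $K>0$, define the *pooled hinge rule* $\mathcal P_{t,K}$ by (2.2) with the sum extended over all $m$ entries. It contains $\mathcal R_{t,\ell}$ whenever $2F(\ell-1)<KD_t$. Define the continuous function

$$g(\rho):=\begin{cases}(1+\rho)^2/(4\rho),&1\le\rho\le3,\\[2pt]2-2/\rho,&3\le\rho\le4,\\[2pt]\frac32+\frac12\log(\rho/4),&\rho\ge4.\end{cases}$$

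**Theorem 6.3 (Sharp price).**

1. *Suppose each rule in $\mathcal M$ is contained in some $\mathcal P_{t,K}$ with $D_*\le D_t\le\rho D_*$, where $K$ and $D_*>0$ are fixed. Then $\Gamma^{\rm sel}(\mathcal M)\le g(\rho)(K+1)/N$.*
2. *Fix $0<b_0\le\rho b_0<\delta/2$. Let $\mathcal M$ consist of the two-rank rules with $a/\alpha+2b/\delta=1$ and $b\in[b_0,\rho b_0]$. As $\min\{m,n\}\to\infty$,*
$$\Gamma^{\rm sel}(\mathcal M)\to\min\{1,\delta g(\rho)\}.$$

For example, a factor-two range of outer levels costs a factor $9/8$. Selection from the whole frontier has limiting failure probability one.

*Proof.* (1) Each bad label $i$ fails under some $\mathcal P_{t_i,K}$. Put $x_i:=D_{t_i}/D_*\in[1,\rho]$, and order the $s$ bad labels so that $x_1\le\dots\le x_s$.

Fix $r\le s$ and repeat the summation of Section 4 on the first $r$ labels. For the pair $\{i,k\}$, use (4.1) with $v=(t_i-1)/F$ and $w=(t_k-1)/F$. This gives $\sum_{i<k\le r}x_ix_k\le\frac K2\sum_{i\le r}x_i^2$, or

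$$\Big(\sum_{i\le r}x_i\Big)^2\le(K+1)\sum_{i\le r}x_i^2.\tag{6.2}$$

Let $x(\cdot)$ be the step function taking the values $x_i$ on consecutive intervals of lengths $x_i/(K+1)$. Let $[0,W]$ be its domain, and put $X(w):=\int_0^wx$. Then

$$\frac s{K+1}=\int_0^W\frac{dw}{x(w)}.$$

By (6.2), $X(w)\ge w^2$ at every breakpoint. Convexity of $w^2$ extends this to all of $[0,W]$. Since $1\le x\le\rho$, we obtain $W\le\rho$ and

$$X(w)\ge X_*(w):=\max\{w,\ w^2,\ W^2-\rho(W-w)\}.$$

Put $x_*:=X_*'\ge1$. Convexity gives $1/x_*-1/x\ge(x-x_*)/x^2$. The right side has nonnegative integral by summation by parts, because $x^{-2}$ is positive and nonincreasing, while $X-X_*$ is nonnegative and vanishes at zero. Hence $s/(K+1)\le\int_0^Wdw/x_*$.

This integral is at most one if $W\le1$. For $W\ge1$, note that the line in $X_*$ meets the parabola at $\rho-W$ and at $W$. Direct integration gives

$$\int_0^W\frac{dw}{x_*}=\begin{cases}1+\frac12\log W,&1\le W\le\rho/2,\\[2pt]\frac12\log(\rho-W)+2W/\rho,&\rho/2\le W\le\rho-1,\\[2pt]W(1+\rho-W)/\rho,&\max\{1,\rho-1\}\le W\le\rho.\end{cases}$$

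The maximum is attained at $W=(1+\rho)/2$, $W=\rho-1$, or $W=3\rho/4$, in the three respective ranges of $\rho$. Its value is $g(\rho)$.

(2) Uniformly over the menu, $D_t/F\to2b/\delta$ and $(\ell-1)/N\to b$. Part (1), with $K=(1+o(1))\delta N$ and ratio $\rho+o(1)$, gives the upper bound.

For the lower bound, give the rule with outer level $b$ the type $x=b/b_0$. Condition (6.1) then follows from

$$\frac1{\delta N}\sum_{k\to i}x_k\le(1-o(1))\frac{x_i}2.\tag{6.3}$$

We specify a measure $\mu$ on $[1,\rho]$ and the probabilities of arcs between types.

- If $\rho\le3$, put mass $(1+\rho)/4$ at $1$ and mass $(1+\rho)/(4\rho)$ at $\rho$. Type $\rho$ points to type $1$ with probability $(3-\rho)/(2+2\rho)$.
- If $\rho>3$, let $W_0:=\max\{1,\rho/4\}$. Put mass one at $1$, density $1/(2x)$ on $[2,2W_0]$, and mass $1-2W_0/\rho$ at $\rho$. Smaller types point to larger types.

In both cases, pairs of equal type are oriented by a fair coin. Substitution shows that $\mu$ has total mass $g(\rho)$ and that

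$$\int x'\,\mathbb P(x'\to x)\,\mu(dx')=\frac x2\qquad\text{for }\mu\text{-almost every }x.$$

Fix $0<\gamma<\min\{1,\delta g(\rho)\}$. Draw $\lfloor\gamma N\rfloor$ types independently from $\mu/g(\rho)$ and orient the pairs independently. Given $x_i$, the left side of (6.3) is a sum of independent terms of size $O(1/N)$. Its mean is at most $\gamma x_i/(2\delta g(\rho))$. By Hoeffding's inequality and a union bound, (6.3) holds at all labels with probability tending to one. Theorem 6.2 gives $\liminf\Gamma^{\rm sel}\ge\gamma$. □

## 7 Consequences and efficiency

### 7.1 A simultaneous length separation

**Proposition 7.1.** *Let $m=159$, $n=5$, and $\alpha=\delta=0.2$, so that $\mathcal H_{1,32}$ has $(\alpha,\delta)$-coverage. For every $M>2$ there are an atomless exchangeable law and a learner with the following property. On every realization and at every test covariate, the hinge interval has length at most $2$. The jackknife-minmax interval and every valid two-rank interval have length at least $M-2$.*

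*Proof.* Here $F=2$. By (1.1), the valid pairs are $t=1$ with $\ell\le16$ and $t=2$ with $\ell\le8$. The hinge rule contains every $c$ with $\sum_k\min\{c_k,2\}<32$.

Take $160$ types with distinct covariates, indexed cyclically and placed in uniformly random order. Nine types have responses $(M,M,0,0,0)$, eight have $(M,0,0,0,0)$, and the others have only zeros. When types $i$ and $i+1$ are omitted, the learner predicts $M$ at the covariates of type $i$. All other predictions are zero.

Let $i$ be the test type. Only the folds $i\pm1$ involve a nonzero prediction. For $y>0$,

$$\sum_k\min\{c_k^+,2\}\le18+8+4<32,$$

and the same bound holds for $c^-$ when $y<0$. The hinge interval is therefore $\{0\}$.

At $y=M$, each $c_k^+$ is at least the number of responses equal to $M$ in block $k$. Thus $c^+_{[16]}\ge1$ and $c^+_{[8]}\ge2$. At $y=0$, all but one of the counts $c_k^-$ equal five. Every valid two-rank interval therefore contains $[0,M]$. So does the minmax interval, which contains all leave-one-out predictions.

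Finally, add independent uniform noise on $[-1,1]$ to the responses, and let the learner identify types by their covariates. The law becomes atomless. Every candidate $\widehat f_{-k}(x)\pm r_{kj}$ moves by at most one, and hence so does every endpoint. □

### 7.2 The gain in confidence level

Measured in $\delta$, the improvement over the best two-rank endpoint is at most a factor of two.

**Proposition 7.2.** *Every $c\in\mathcal H_{t,K}$ belongs to a two-rank rule with failure probability at most $(2K-1)/N$.*

*Proof.* Put $q(d):=\#\{k\le K:c_{[k]}>F-d\}$. The sum in (2.2) equals $\sum_{d\le D_t}q(d)$, so $q(d)<Kd/F$ for some $d\le F$. Then $c\in\mathcal R_{F-d+1,\,q(d)+1}$, and (1.1) gives the bound. □

The factor two is attained in the limit. Suppose a fraction $\gamma$ of the $u_k$ is spread evenly over $[0,1]$ and the rest vanish. Every fixed convex rule at level $\delta$ excludes this point once $\gamma<\delta$. A frontier pair $(a,b)$ excludes it only if $\gamma(1-a/\alpha)\le b$, that is, only if $\gamma\le\delta/2$.

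## 8 Meaning, related work, and boundaries

### 8.1 What the convex-order law explains

The two-rank rule applies a step function to each count. An adversarial learner can interleave residuals so that counts fall only where this step touches its convex minorant. The worst case therefore sees only the minorant. Replacing the step by the hinge leaves the limiting worst case unchanged and excludes more points on other data sets.

A second saving comes from the proof by contradiction. It involves only $K+1$ labels, so the sum in (2.1) needs only the $K$ largest counts. This produces the curved boundary (3.2). By Theorem 3.2, no further first-order saving remains.

### 8.2 Relation to prior work

**Leave-one-out and multi-environment prediction.** Augmentation by leave-two-out fits and the counting of failing labels are due to Barber et al. [1]. Duchi et al. [3] brought them to the present model. The law (1.1), the count of incidences between coordinates and environments, and the learner on permuted block types come from [5]. Theorem 6.2 is a weighted extension of that argument. Dunn et al. [4] and Lee et al. [10] study other coverage targets under within-group assumptions. The hierarchical jackknife+ of [10] pools counts linearly, and its second-moment variant pools them quadratically.

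**Convex order and merging.** Gasparin [6] shows that the jackknife+ statistic is a p\*-value in the sense of Wang [13] and derives randomized improvements. Cheng et al. [2] use a convex ordering for rolling conformal prediction, and Gasparin and Ramdas [7] shorten cross-conformal sets by merging fold-wise p-values. These results concern marginal coverage of one response. Our ordering concerns the ranks within a pair of blocks, and our rules are deterministic. Averages of transformed p-values also underlie the admissibility theory of Vovk, Wang, and Wang [11], which is the closest conceptual precedent for (2.1) and Theorem 3.2.

**Combinatorial tools.** The linear case of Lemma 4.1 is the familiar complementarity of two Mann–Whitney counts. The process in Lemma 5.3 is a form of pooling adjacent violators, and its partitions correspond to the ironed extreme points of Kleiner, Moldovanu, and Strack [8]. Lemma 5.4 is the standard opposite-ordering argument, and the first branch of $g$ is the Kantorovich constant. To our knowledge, the new contributions are the tail rules and their block-coverage guarantee, the converse and maximality over all rank rules, the convex-minorant law, and the selection laws.

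### 8.3 Scope and open directions

Our optimality statements concern rank rules. Jackknife-minmax compares residual magnitudes across different fits and is not such a rule, so Proposition 7.1 does not imply uniform dominance over it. The extremal laws are exchangeable rather than i.i.d., and they use ties.

The finite-sample comparisons include rounding: one label in Corollary 3.3 when $K$ is odd, and up to two in Corollary 3.4. The best hinge in Corollary 3.4 depends on the data, and Theorem 6.3 shows that this choice is not free. We do not classify all maximal rank rules or identify a cost $\phi$ that minimizes expected length.

## 9 Conclusion

The two-rank budget is exact for its own family, but the intervals it produces are not the shortest that within-environment ranks allow. Convex tail rules shorten them with the same fits and, up to parity, the same guarantee. Hinge rules describe the endpoints of all valid rank rules to within two labels. The pair inequality behind these results also yields validity for unequal sizes and the sharp price of choosing ranks from the data.
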